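# On Weak Constraint Qualifications and Local Descriptions Satisfying LICQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henrion proved that, under the Mangasarian–Fromovitz constraint qualification, a set given by finitely many $C^1$ constraints has local descriptions with linearly independent gradients on an open and dense subset of the points with binding inequalities. We obtain such descriptions, possibly with additional equations, from Guignard's constraint qualification and linear independence of the equality gradients. Under a local error bound, no rank condition is needed, and density also holds within the intrinsic boundary of the set. Both results cover semi-infinite $C^1$ systems which are analytic in the index variable and have a compact semianalytic index set. For general $C^\infty$ data, the first result holds exactly for finite index sets, and the second exactly for countable compact ones.

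**Key Words.** Nonlinear optimization, constraint qualifications, error bounds, representation of constraint sets, semi-infinite optimization.

## 1. Introduction

The linear independence constraint qualification (LICQ) determines the local shape of a constraint set up to a change of coordinates. It is therefore natural to ask at how many points LICQ can be recovered from a weaker condition by describing the same set differently. Henrion (Ref. 1, Theorem 2.1) answered this for finitely many $C^1$ constraints satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ) everywhere: such points are open and dense among the points with a binding inequality. He also noted that his induction on the number of binding constraints does not extend to semi-infinite systems.

Later work shows that conditions of constant rank type permit a local redescription satisfying MFCQ, to which Henrion's theorem can then be applied. See Lu (Ref. 2) and, for a recent weak condition of this kind, Andreani, da Rosa, and Secchin (Ref. 3). These conditions imply a local error bound. Other results obtain constraint qualifications by perturbing the data (Ref. 4), whereas here the data are fixed. On the geometric side, the closest work is that of Lytchak (Ref. 5). For a set of positive reach, he shows that the points whose tangent cone is a half-space are dense in the boundary of the top-dimensional regular part. This does not give a smooth boundary near those points.

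In this paper, Henrion's theorem is improved as follows. All constraint qualifications are imposed at every feasible point.

- If the equality gradients are linearly independent, Guignard's condition is enough, provided that the new description may contain additional equations. We also determine when such equations are unnecessary (Theorem 2.1).
- Under a local error bound, the rank condition can be dropped. Moreover, the set is a $C^1$ manifold with boundary near each point of an open and dense subset of its intrinsic boundary (Theorem 2.2).
- Both theorems hold for finite systems, and for semi-infinite systems which are analytic in the index and have a compact semianalytic index set. The second also holds for every countable compact index set. For $C^\infty$ data, neither "finite" nor "countable" can be relaxed (Theorem 2.3).

The dependence on the decision variable is only $C^1$, so the constraint set need not admit a stratification. The main device is an induction on the dimension of a manifold containing the constraint set.

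## 2. Results

Let
$$B=\{z\in\mathbb R^n \mid h(z)=0,\ \ g(x,z)\ge 0\ \ \forall x\in K\}, \tag{1}$$
where $K\subseteq\mathbb R^m$ is compact, $h\in C^1(\mathbb R^n,\mathbb R^p)$, $p\ge0$, and $g\in C^1(\mathbb R^m\times\mathbb R^n,\mathbb R)$. A finite $K$ gives an ordinary constraint set. For $z\in B$, put
$$E(z):=\{x\in K\mid g(x,z)=0\},\qquad B^0:=\{z\in B\mid E(z)\neq\emptyset\}.$$
The mapping $E$ is upper semicontinuous, and $B^0$ is closed. Let $T(z)$ be the tangent cone of $B$ at $z$, that is, the set of limits of $(z^k-z)/t_k$ with $z^k\in B$ and $t_k\downarrow0$. It is contained in
$$L(z):=\{u\mid Dh(z)u=0,\ \ D_zg(x,z)u\ge0\ \ \forall x\in E(z)\}.$$
By uniform continuity of the derivatives, for each bounded part of $B$ there is a function $\omega$, with $\omega(t)\to0$ as $t\downarrow 0$, such that
$$|Dh(z)(z'-z)|\le\omega(|z'-z|)\,|z'-z|,\qquad D_zg(x,z)(z'-z)\ge-\omega(|z'-z|)\,|z'-z| \tag{2}$$
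for all $z,z'$ in that part and all $x\in E(z)$.

**Definition 2.1.** Let $z^0\in B$.

(a) The extended MFCQ (EMFCQ) holds at $z^0$ if $\operatorname{rank}Dh(z^0)=p$ and some $\xi\in\ker Dh(z^0)$ satisfies $D_zg(x,z^0)\xi>0$ for all $x\in E(z^0)$. For finite $K$, this is MFCQ.

(b) A local error bound holds at $z^0$ if there is a $\kappa>0$ such that, for all $z$ near $z^0$,
$$\operatorname{dist}(z,B)\le\kappa R(z),\qquad R(z):=\max\Big\{|h(z)|,\ \max_{x\in K}\,(-g(x,z))\Big\}.$$

(c) Guignard's constraint qualification (GCQ) holds at $z^0$ if $L(z^0)$ is the closed convex hull of $T(z^0)$.

For finite $K$, GCQ is the weakest condition which guarantees Lagrange multipliers for every differentiable objective with a local minimum at $z^0$ (Ref. 6).

**Definition 2.2.** System (1) is *index-analytic* if:

(a) $K$ is semianalytic, that is, near each point of $K$, membership in $K$ is determined by the signs of finitely many real analytic functions;

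(b) for each $z\in B$, the function $g(\cdot,z)$ is real analytic on some neighborhood of $K$.

No constraint qualification is imposed on $K$, and no uniformity in $z$ is required in (b).

**Definition 2.3.** Let $A$ be the set of points of $B^0$ near which $B$ can be described by finitely many $C^1$ equations and inequalities satisfying LICQ. Let $A_h\subseteq A$ consist of the points where the equations can be taken to be exactly $h=0$.

A point $z^*\in B$ is a *manifold point*, respectively a *half-space point*, if near $z^*$
$$B=\{c_1=\dots=c_k=0\},\qquad\text{respectively}\qquad B=\{c_1=\dots=c_{k-1}=0,\ c_k\ge0\}, \tag{3}$$
where the $c_i$ are $C^1$ functions vanishing at $z^*$ with linearly independent gradients. In the first case, $k=0$ is allowed. The *intrinsic boundary* $S$ is the set of points of $B$ which are not manifold points.

The set considered in Ref. 1 is $A_h$. Clearly, $A$ and $A_h$ are open in $B^0$, the set $S$ is closed, and the half-space points form an open subset of $S$.

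We use Whitney's extension theorem (Ref. 7) in the following form. Let $Z\subseteq\mathbb R^d$ be compact, and let $f:Z\to\mathbb R^e$ and $\Lambda:Z\to\mathbb R^{e\times d}$ be continuous. If
$$f(a')-f(a)-\Lambda(a)(a'-a)=o(|a'-a|)$$
uniformly for $a,a'\in Z$, then $f$ has a $C^1$ extension whose derivative equals $\Lambda$ on $Z$.

The first two lemmas concern the continuity of $E$. Generic continuity of semialgebraic set-valued mappings is known (Ref. 8), and the elimination of variables used below is classical in semianalytic geometry (Ref. 9). We need a version in which the parameter enters only continuously.

**Lemma 2.1.** Let $F$ be a nonempty metric space, $\Omega\subseteq\mathbb C^m$ an open ball with real center, and $C\subseteq\Omega\cap\mathbb R^m$ compact. Let $f_1,\dots,f_q:\Omega\times F\to\mathbb C$ be continuous, holomorphic in $x\in\Omega$, and real for real $x$. Then there is a nonempty open $F'\subseteq F$ with the following property. If $x\in C$ and $z^k\to z$ in $F'$, there are real $x^k\to x$ such that, for large $k$,
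$$\operatorname{sign}f_l(x^k,z^k)=\operatorname{sign}f_l(x,z),\qquad l=1,\dots,q.$$

**Proof.** Nonzero signs persist by continuity, so only zeros have to be preserved. The property passes to nonempty open subsets, so we may shrink $F$ finitely many times. For each $l$, the set of $z$ with $f_l(\cdot,z)\not\equiv0$ is open. After shrinking $F$ and discarding the functions which vanish on all of $\Omega\times F$, we may assume that $f_l(\cdot,z)\not\equiv 0$ for all $l$ and $z$. If no function remains, or if $m=0$, take $x^k=x$. We continue by induction on $m$.

Fix $z^*\in F$. Given $x^*\in C$, choose real orthonormal coordinates $x=(y,t)$, $t\in\mathbb R$, centered at $x^*$, such that no $f_l(0,\cdot,z^*)$ vanishes identically. To do so, let the $t$-axis pass through a real point where $\prod_l f_l(\cdot,z^*)\neq0$. Choose a small $\delta>0$ such that no $f_l(0,\cdot,z^*)$ has a zero on the complex circle $|t|=\delta$.

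By Rouché's theorem, there are a ball $\Omega'\subseteq\mathbb C^{m-1}$ about $0$ and an open neighborhood $F^*$ of $z^*$ such that the number of zeros of $f_l(y,\cdot,z)$ in $|t|<\delta$, counted with multiplicity, is constant on $\Omega'\times F^*$, and no zero lies on the circle. Let $P_l(y,\cdot,z)$ be the monic polynomial with these zeros. Their power sums are
$$\frac1{2\pi i}\oint_{|t|=\delta}t^j\,\frac{\partial_tf_l(y,t,z)}{f_l(y,t,z)}\,dt .$$
Hence the coefficients of $P_l$ are continuous in $(y,z)$ and holomorphic in $y$. They are real for real $y$, by symmetry under conjugation.

The set $C$ is covered by finitely many boxes $C'\times(-\delta,\delta)$ arising in this way, each in its own coordinates, where $C'\subseteq\Omega'$ is a closed real ball about $0$. Replace $F$ by the intersection of the corresponding sets $F^*$. It is now enough to treat the boxes one after another.

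Fix a box and put $P:=\prod_lP_l$. We may suppose that $P$ has positive degree. The number of distinct complex roots of $P(y,\cdot,z)$ is determined by the rank of the Sylvester matrix of $P$ and $\partial_tP$. Apply the induction hypothesis to $C'$ and all minors of this matrix, and let $F'$ be the resulting set. For $(y,t)$ in the box and $z^k\to z$ in $F'$, we obtain real $y^k\to y$ such that $P(y^k,\cdot,z^k)$ and $P(y,\cdot,z)$ have equally many distinct roots for large $k$.

If $P(y,t,z)\ne0$, put $t^k:=t$. Otherwise, take small disjoint discs centered at the distinct roots of $P(y,\cdot,z)$. For large $k$, each disc contains at least one, and therefore exactly one, distinct root of $P(y^k,\cdot,z^k)$. Let $t^k$ be the root in the disc about $t$. It is real by uniqueness, and $t^k\to t$. If $P_l(y,t,z)=0$, then $P_l(y^k,\cdot,z^k)$ has a root in this disc, which must be $t^k$. Thus $x^k:=(y^k,t^k)$ has the required property. □

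**Lemma 2.2.** Let $K$ be finite, or let (1) be index-analytic. Then every nonempty locally closed set $F\subseteq B$ has a nonempty relatively open subset $O$ such that $E|_O$ is lower semicontinuous. For finite $K$, one can make $E|_O$ constant.

**Proof.** For finite $K$, take a small neighborhood in $F$ of a point at which $\#E$ is minimal on $F$.

In the index-analytic case, let $W_N:=\{x\in\mathbb C^m\mid\operatorname{dist}(x,K)<1/N\}$. Let $F_N$ consist of those $z\in F$ for which the restriction of $g(\cdot,z)$ to $W_N\cap\mathbb R^m$ has a holomorphic extension to $W_N$ bounded by $N$. Such an extension is unique. By Montel's theorem and the continuity of $g$, the set $F_N$ is closed in $F$, and the extension is jointly continuous on $W_N\times F_N$. The sets $F_N$ cover the locally compact space $F$. By Baire's theorem, we may shrink $F$ so that $F=F_N$ for some $N$.

Cover $K$ by finitely many compact sets $C$, each lying in the real part of a ball $\Omega\subseteq W_N$ with real center, such that membership in $K$ is determined on $\Omega\cap\mathbb R^m$ by the signs of finitely many real analytic functions extending holomorphically to $\Omega$. For each $C$ in turn, apply Lemma 2.1 to these functions together with $g$. On the final open set $O$, if $z^k\to z$ and $x\in E(z)$, there are $x^k\to x$ with $x^k\in K$ and $g(x^k,z^k)=0$ for large $k$. □

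Next, we consider manifolds which locally contain $B$. A *carrier* is a pair $(U,H)$, where $U\subseteq\mathbb R^n$ is open and $H\subseteq U$ is a $C^1$ submanifold without boundary, such that $B\cap U\subseteq H$ and, at every $z\in B\cap U$, GCQ holds and $T_zH\subseteq\ker Dh(z)$. Here $T_zH$ is the tangent space. We write $F(H)$ for the boundary of $B\cap U$ relative to $H$. It is a locally closed subset of $B$. A *normal* at $z\in F(H)$ is a unit vector $v\in T_zH$ with $v^Tu\le0$ for all $u\in T(z)$.

**Lemma 2.3.** Let $(U,H)$ be a carrier.

(i) The points having a normal are dense in $F(H)$.

(ii) If $v$ is a normal at $z$, then $D_zg(x,z)v<0$ for some $x\in E(z)$.

(iii) Let a $C^1$ function $\gamma$ vanish on $F(H)$ near $z^*\in F(H)$, and let $D\gamma(z^*)$ be nonzero on $T_{z^*}H$. Then, near $z^*$, the set $B$ either equals one of the two sets $\{z\in H\mid\pm\gamma(z)\ge0\}$ or is contained in $\{z\in H\mid\gamma(z)=0\}$.

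**Proof.** (i) This is the usual nearest point argument. Work in a chart of $H$ about a given point of $F(H)$. Take $w\notin B$ close to that point, and let $z\in B$ be nearest to $w$. Then $z\in F(H)$ is close to the given point, and $w-z$ defines a nonzero linear form on $T_zH$ which is nonpositive on $T(z)$.

(ii) By GCQ, $v^Tu\le0$ for all $u\in L(z)$, so $v\notin L(z)$. Since $Dh(z)v=0$, one of the inequalities defining $L(z)$ is violated.

(iii) Take a small coordinate cube of $H$ about $z^*$ with $\gamma$ as first coordinate. Its open halves $\{\gamma>0\}$ and $\{\gamma<0\}$ are connected and do not meet $F(H)$. Hence each half is contained in $B$ or disjoint from $B$. They are not both contained in $B$, because $B$ is closed and $z^*\in F(H)$. The remaining possibilities are those stated. □

**Lemma 2.4.** Let $K$ be finite, or let (1) be index-analytic, and let $(U,H)$ be a carrier. Then, near each point $z^*$ of a dense subset of $F(H)$,
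$$B=\{z\in H\mid\gamma_1=\dots=\gamma_r=0\}\quad\text{or}\quad B=\{z\in H\mid\gamma_1=\dots=\gamma_{r-1}=0,\ \gamma_r\ge0\}. \tag{4}$$
Here $r\ge1$, and the $\gamma_i$ are $C^1$ functions vanishing at $z^*$ whose derivatives are linearly independent on $T_{z^*}H$. For finite $K$, each $\gamma_i$ can be chosen among the functions $g(x,\cdot)$, $x\in K$.

**Proof.** We use induction on $\dim H$. If $\dim H=0$, then $F(H)$ is empty. Let $O$ be a nonempty open subset of $F(H)$, shrunk according to Lemma 2.2. By Lemma 2.3(i) and (ii), there are $z^*\in O$ and $x^*\in E(z^*)$ such that $a^*:=D_zg(x^*,z^*)$ is nonzero on $T_{z^*}H$. We first construct a $C^1$ function $\gamma$ with
$$\gamma=0\ \text{ on }F(H)\text{ near }z^*,\qquad D\gamma(z^*)=a^*. \tag{5}$$

For finite $K$, take $\gamma:=g(x^*,\cdot)$. Otherwise, choose a compact neighborhood $Z$ of $z^*$ in $O$ on which $E$ has nonempty values. Since $E|_Z$ is upper and lower semicontinuous, the compact convex set
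$$G(z):=\operatorname{conv}\{D_zg(x,z)\mid x\in E(z)\}$$
depends continuously on $z\in Z$ in the Hausdorff metric. Let $a(z)$ be the point of $G(z)$ nearest to $a^*$. Then $a$ is continuous and $a(z^*)=a^*$. The second inequality in (2) passes to convex combinations. Applying it at $z$ and at $z'$, we get, for $z,z'\in Z$,
$$-\omega(|z'-z|)\,|z'-z|\ \le\ a(z)(z'-z)\ \le\ \big[\omega(|z'-z|)+|a(z)-a(z')|\big]\,|z'-z|.$$
Whitney's theorem, with $f=0$ and $\Lambda=a$, now gives (5).

By Lemma 2.3(iii), one of two cases occurs.

*Case 1.* Near $z^*$, we have $B=\{z\in H\mid\pm\gamma\ge0\}$. This is (4) with $r=1$. For finite $K$, the sign is $+$, since $\gamma\ge0$ on $B$.

*Case 2.* For a small open neighborhood $U'\subseteq U$ of $z^*$, the set $B\cap U'$ lies in the hypersurface $H':=\{z\in H\cap U'\mid\gamma=0\}$ of $H$. Then $(U',H')$ is a carrier of smaller dimension. As $H'$ has no interior in $H$, we have $B\cap U'\subseteq F(H)$, and so $B\cap U'\subseteq O$ if $U'$ is small. If $z^*\notin F(H')$, then $B=H'$ near $z^*$, which is (4) with $r=1$. If $z^*\in F(H')$, the induction hypothesis provides a point of $F(H')\subseteq O$ with a description (4) relative to $H'$. Adding the equation $\gamma=0$ gives a description relative to $H$. □

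The next two lemmas will provide a carrier when the equations $h=0$ do not define a manifold.

**Definition 2.4.** See Ref. 10. The set $B$ is *nearly convex* at $z^0\in B$ if, for each $\varepsilon>0$, there is a neighborhood $U$ of $z^0$ such that
$$\operatorname{dist}(z'-z,T(z))\le\varepsilon|z'-z|,\qquad\forall z,z'\in B\cap U. \tag{6}$$

This property depends only on the set. It is the tangential form of subsmoothness (Ref. 11). The following lemma is a standard consequence of error bounds, proved here for completeness.

**Lemma 2.5.** If a local error bound holds at $z^0$, then $T(z^0)=L(z^0)$ and $B$ is nearly convex at $z^0$.

**Proof.** For $z\in B$ near $z^0$ and $u\in\mathbb R^n$, let $\sigma_z(u)$ be the maximum of $|Dh(z)u|$ and the numbers $-D_zg(x,z)u$, $x\in E(z)$. Indices outside any given neighborhood of $E(z)$ remain inactive near $z$. Therefore $R(z+tu)\le t\sigma_z(u)+o(t)$ as $t\downarrow0$. If $z^t\in B$ is nearest to $z+tu$, it follows that $|(z^t-z)/t-u|\le\kappa\sigma_z(u)+o(1)$. Passing to a cluster point, we obtain
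$$\operatorname{dist}(u,T(z))\le\kappa\sigma_z(u).$$
For $u\in L(z)$, the right-hand side vanishes. For $u=z'-z$, the estimates (2) give (6). □

A description satisfying LICQ has a local error bound, by the inverse function theorem. Hence $B$ is nearly convex at all manifold points and half-space points.

Put $P(z):=\operatorname{span}T(z)$ and $d(z):=\dim P(z)$. Step 2 of the next proof adapts Lytchak's use of Whitney's theorem (Ref. 5; see also Ref. 12) from sets of positive reach to nearly convex sets.

**Lemma 2.6.** Let $z^0\in S$. Suppose that, at all points of $B$ near $z^0$, GCQ holds and $B$ is nearly convex.

(i) $T$ and $d$ are lower semicontinuous on $B$ near $z^0$.

(ii) If $d|_S$ is constant near $z^0$, there is a carrier $(U,H)$ with $z^0\in U$, $F(H)=S\cap U$, and $T_zH=P(z)$ for all $z\in B\cap U$.

**Proof.** (i) Let $\bar z\in B$ be near $z^0$, $u\in T(\bar z)$, and $\varepsilon>0$. In an open neighborhood of $\bar z$ on which (6) holds, choose $z'\in B$ such that $|(z'-\bar z)/t-u|\le\varepsilon$ for some $t>0$. Dividing (6) by $t$ gives
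$$\limsup_{B\ni z\to\bar z}\operatorname{dist}(u,T(z))\le\varepsilon+\varepsilon(|u|+\varepsilon).$$
Thus $T$ is lower semicontinuous, and consequently so is $d$.

(ii) *Step 1: $d$ is constant on $B$ near $z^0$.* Let $Z$ be a closed ball of radius $4\rho$ about $z^0$ such that (6) holds on $B\cap Z$ with $\varepsilon=1/10$, and $d=d(z^0)$ on $S\cap Z$. By (i), it suffices to exclude a point $w\in B$ with $|w-z^0|\le\rho$ and $d(w)>d(z^0)$.

Such a $w$ would be a manifold point. Let $\pi$ be the orthogonal projection onto $P(w)$, and put $\Phi(z):=\pi(z-w)$. By (6),
$$|z-w-\Phi(z)|\le\varepsilon|z-w|,\qquad |z-w|\le2|\Phi(z)|,\qquad\forall z\in B\cap Z. \tag{7}$$
Let $D_r$ be the closed ball of radius $r$ about $0$ in $P(w)$. The compact set $\Phi(B\cap Z)$ contains $D_r$ for small $r$. Let $r\in(0,\rho]$ be maximal with this property.

Consider any $z\in B$ with $|z-w|\le2r$; it lies in the interior of $Z$. Given a unit vector $e\in P(w)$, choose $z'\in B\cap Z$ with $\Phi(z')=re$. Then $|z'-w|\le 2r$ and
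$$re=[re-(z'-w)]+(z'-z)-(w-z).$$
By (6) and (7),
$$\operatorname{dist}(re,P(z))\le2\varepsilon r+4\varepsilon r+2\varepsilon r<r.$$
So no unit vector of $P(w)$ is orthogonal to $P(z)$. This means that $\pi P(z)=P(w)$, whence
$$d(z)\ge d(w)>d(z^0). \tag{8}$$
In particular, $z$ is a manifold point, and $\Phi|_B$ is a submersion at $z$.

By (7), every point of $D_r$ is the image of such a $z$. Hence $D_r$ lies in the interior of $\Phi(B\cap Z)$ relative to $P(w)$, and maximality forces $r=\rho$. But then (8) applies to $z=z^0$, a contradiction.

*Step 2: Construction of $H$.* By (i) and Step 1, the subspace $P(z)$ depends continuously on $z\in B$ near $z^0$. Write $z=(a,b)\in P(z^0)\times P(z^0)^\perp$. Then $P(z)$ is the graph of a linear mapping $\Lambda(z)$, with $\Lambda$ continuous and $\Lambda(z^0)=0$. For $z,z'\in B$ near $z^0$,
$$|b'-b-\Lambda(z)(a'-a)|\le(1+\|\Lambda(z)\|)\operatorname{dist}(z'-z,P(z)). \tag{9}$$
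For a sufficiently small closed ball $Z'$ about $z^0$, (6) and (9) give $|b'-b|\le|a'-a|$ on $B\cap Z'$. So $B\cap Z'$ is the graph of a Lipschitz function on a compact set. Near convexity holds at every point of the compact set $B\cap Z'$. Hence the right-hand side of (9) is $o(|a'-a|)$, uniformly on that set.

Let $U$ be the interior of $Z'$, and let $H$ be the part in $U$ of the graph of the Whitney extension. Then $B\cap U\subseteq H$, and $T_zH=P(z)\subseteq\ker Dh(z)$ on $B\cap U$. Interior points of $B\cap U$ in $H$ are manifold points. Conversely, near a manifold point $z\in B\cap U$, the set $B$ is a manifold of dimension $d(z)=\dim H$, and so it is open in $H$. Therefore $F(H)=S\cap U$. □

Before turning to the theorems, we show that even the equality $T=L$ (Abadie's condition) is not sufficient without a further assumption.

**Example 2.1.** Let
$$B=\{z\in\mathbb R^2\mid z_2(z_2-z_1^2)=0,\ \ z_2+z_1^2\ge0,\ \ 2z_1^2-z_2\ge0\}.$$
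This is the union of a line and a parabola, and $B^0=S=\{0\}$. Away from the origin, LICQ holds. At the origin, both $T$ and $L$ equal the $z_1$-axis. Four branches meet there, so $B$ is not locally homeomorphic to any $\mathbb R^i\times\mathbb R^j_+$. Hence $A=\emptyset$. Thus the rank condition in Theorem 2.1 cannot be omitted, and the error bound in Theorem 2.2 cannot be replaced by Abadie's condition.

**Theorem 2.1.** Let $K$ be finite, or let (1) be index-analytic. Suppose that, at every $z\in B$, GCQ holds and $\operatorname{rank}Dh(z)=p$.

(i) $A$ is open and dense in $B^0$. More precisely, a description (3) exists near each point of an open and dense subset of $B^0$.

(ii) For finite $K$, this description can be obtained from (1) by deleting inequalities and turning inequalities into equations.

(iii) $A_h$ is dense in $B^0$ if and only if $B$ is the closure of its interior relative to $h^{-1}(0)$.

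**Proof.** Let $U:=\{z\mid\operatorname{rank}Dh(z)=p\}$ and $H:=U\cap h^{-1}(0)$. This is a carrier with $B\subseteq H$. Points of $B\setminus B^0$ are interior to $B$ in $H$, so $F(H)\subseteq B^0$. Near a point of $B^0\setminus F(H)$, the equations $h=0$ alone describe $B$. Near each point of a dense subset of $F(H)$, Lemma 2.4 gives (4), and adding $h=0$ yields (3). Such descriptions persist at nearby feasible points, after deletion of the inequality where it is inactive. This proves (i) and (ii).

If $B$ is the closure of its interior in $H$, then no nonempty open part of $B$ lies in a hypersurface of $H$. So only the second form of (4), with $r=1$, can occur, and $A_h$ is dense in $B^0$. Conversely, LICQ shows that each point of $A_h$ is a limit of interior points of $B$ in $H$. If $A_h$ is dense in $B^0$, the same follows for every point of $B$. □

Theorem 2.1 contains the theorem of Ref. 1. Indeed, let EMFCQ hold at $z$, and let $u\in L(z)$ and $\delta>0$. A $C^1$ curve in $h^{-1}(0)$ leaving $z$ with velocity $u+\delta\xi$ lies in $B\setminus B^0$ for small positive times. Hence $T(z)=L(z)$, and $z$ is a limit of relative interior points. So *EMFCQ on $B$ makes $A_h$ open and dense in $B^0$, both for finite and for index-analytic systems.* The theorem also applies to the complementarity system $z_1\ge0$, $z_2\ge0$, $-z_1z_2\ge0$, which violates MFCQ at every feasible point.

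Density in $B^0$ may say nothing about $S$. For example, if an equation is written as two inequalities, then $B^0=B$. The next theorem gives density within $S$ itself.

**Theorem 2.2.** Let $K$ be finite or countable, or let (1) be index-analytic.

(i) Suppose that GCQ holds on $B$. Then the half-space points are dense in $S$ if and only if $B$ is nearly convex at each point of an open and dense subset of $S$. In that case, $S\subseteq B^0$, and $A$ is open and dense in $B^0$.

(ii) If a local error bound holds at every point of $B$, then the half-space points are open and dense in $S$, and $A$ is open and dense in $B^0$.

**Proof.** By Lemma 2.5, (ii) follows from (i). The condition in (i) is necessary, since the half-space points are open in $S$ and $B$ is nearly convex at each of them.

For sufficiency, let $O$ be a nonempty open subset of $S$ at whose points $B$ is nearly convex. We have to find a half-space point in $O$. Since near convexity also holds at manifold points, it holds on a neighborhood of $O$ in $B$. Let $z^0$ maximize $d$ on $O$. By Lemma 2.6(i), $d|_S$ is constant near $z^0$. Take the carrier of Lemma 2.6(ii), with $U$ so small that $F(H)=S\cap U\subseteq O$.

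*Case 1: The system is index-analytic.* By Lemma 2.4, some point of $F(H)$ is a manifold point or a half-space point. As it belongs to $S$, it is a half-space point.

*Case 2: $K$ is finite or countable.* For $x\in K$, the set $\{z\in F(H)\mid g(x,z)=0\}$ is closed in $F(H)$, so its relative boundary is nowhere dense in $F(H)$. By Baire's theorem, some $z^*\in F(H)$ belongs to none of these boundaries. Thus every constraint active at $z^*$ vanishes on $F(H)$ near $z^*$.

By Lemma 2.3(i), there are points $z^k\to z^*$ with normals $v^k$, and we may assume that $v^k\to v$. Since $T$ is lower semicontinuous, $v$ is a normal at $z^*$. Lemma 2.3(ii) gives $x\in E(z^*)$ with $D_zg(x,z^*)v<0$. Now apply Lemma 2.3(iii) to $\gamma:=g(x,\cdot)$. Its last alternative is impossible, because $T(z^*)$ spans $T_{z^*}H$. Hence $z^*$ is a half-space point.

Finally, at a half-space point $z$, GCQ shows that $L(z)=T(z)$ is not a subspace, so $E(z)\neq\emptyset$. Since $B^0$ is closed, $S\subseteq B^0$. The set $A$ contains $B^0\setminus S$ and a dense subset of $S$, so it is dense in $B^0$. □

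Part (ii) cannot be derived by first passing to a description with MFCQ. The system $0\le z_2\le z_1^2$ has an error bound, as one sees by moving in the $z_2$-direction. However, its solution set is not a topological manifold with boundary at the origin, so no description satisfies MFCQ there (see Ref. 1).

It remains to show that the assumptions on $K$ are sharp. The second construction below writes the classical convex function with a corner at every rational number as the maximum of a smooth family with a prescribed index set. For the general study of such representations, see Yomdin (Ref. 13).

**Theorem 2.3.** Let $K\subseteq\mathbb R^m$ be compact.

(i) If $K$ is infinite, there is a system (1) with $n=1$, $p=0$, and $g\in C^\infty$ such that $T=L$ on $B$ and $A=\emptyset\ne B^0$.

(ii) If $K$ is uncountable, there is a system (1) with $n=2$, $p=0$, and $g\in C^\infty$ affine in $z$ such that EMFCQ and a local error bound hold on $B$, and $A=\emptyset\neq B^0$.

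**Proof.** (i) Choose points $x^j\in K$, $j\ge0$, and nonnegative $C^\infty$ functions $\beta_j$ with pairwise disjoint compact supports and $\beta_j(x^j)=1$. Let $(a_j,b_j)$, $j\ge1$, be the bounded gaps of the ternary Cantor set. Put $q_0(z):=z(1-z)$, $q_j(z):=(z-a_j)(z-b_j)$, and
$$g(x,z):=\sum_{j\ge0}\varepsilon_j\beta_j(x)q_j(z),$$
where the $\varepsilon_j>0$ are so small that the series converges locally uniformly with all derivatives. The constraints amount to $q_j\ge0$ for all $j$, so $B$ is the Cantor set. At a zero of some $q_j$, the cones $T$ and $L$ are the same half-line. At every other point of $B$, both equal $\mathbb R$. As $B$ has no interior, $B^0=B$. A subset of $\mathbb R$ described with LICQ is locally a point or an interval, so $A=\emptyset$.

(ii) Some coordinate projection of $K$, say the first, is an uncountable compact set. It therefore contains a Cantor set $C$. The bounded gaps of $C$ form a countable dense linear order without endpoints, so they can be labeled increasingly as $J_q$, $q\in\mathbb Q$. Choose $\theta_q\in C^\infty(\mathbb R,[0,1])$ equal to $0$ to the left of $J_q$ and equal to $1$ to its right. Put
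$$g(x,z):=z_2-\sum_{q\in\mathbb Q}\varepsilon_q\,\theta_q(x_1)(z_1-q),\qquad f(t):=\sum_{q\in\mathbb Q}\varepsilon_q\max\{t-q,0\},$$
where the $\varepsilon_q>0$ are chosen so that $\sum_q\varepsilon_q(1+|q|)\sup|\theta_q^{(k)}|<\infty$ for every $k\ge 0$. Then $g\in C^\infty$, and $g(x,z)\ge z_2-f(z_1)$. Equality holds when
$$x_1=\sup\bigcup_{q<z_1}J_q,$$
and this number belongs to $C$. Consequently,
$$\min_{x\in K}g(x,z)=z_2-f(z_1).$$
So $B$ is the epigraph of $f$, and $B^0$ is its graph. The error bound holds with $\kappa=1$, and EMFCQ holds with $\xi=(0,1)$.

The derivative of the convex function $f$ jumps at every rational number. Hence the points at which $T(z)$ contains no line are dense in $B^0$. Near a point of $A$, however, $B$ would be diffeomorphic to a half-plane or a quadrant, which has at most one such point. This is the corner argument of Ref. 1, Example 2.1, and it gives $A=\emptyset$. □

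## 3. Concluding Remarks

For a fixed compact $K$, Theorems 2.1–2.3 determine when $A$ is dense in $B^0$ for all $C^\infty$ systems of a given kind. Under GCQ and the rank condition, this happens exactly when $K$ is finite. Under a local error bound, it happens exactly when $K$ is finite or countable. In particular, Henrion's theorem fails for linear semi-infinite systems with $K=[0,1]$ and $C^\infty$ coefficients, while it holds with analytic coefficients.

The assumption on $K$ in Definition 2.2 cannot be omitted either. Taking the coefficient pairs in Theorem 2.3(ii) as new indices gives the same set $B$, with the polynomial $g(x,z)=z_2-x_1z_1+x_2$ and a compact index set in $\mathbb R^2$.

Index-analytic systems include nonlinear semidefinite and copositivity constraints with a $C^1$ matrix function $Q$. One takes $g(x,z)=x^TQ(z)x$, with $K$ the unit sphere or the standard simplex. No nondegeneracy of the active indices is required.

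Two limitations should be noted. First, except in Theorem 2.1(ii), the new constraint functions are only asserted to be $C^1$, even if the data are smoother. Second, the exceptional set need not have measure zero. Let $C\subseteq\mathbb R$ be a Cantor set of positive measure, and let $\varphi\in C^\infty$ vanish on $C$ and have a simple zero in each bounded gap. The system $z_2\ge0$, $z_2\ge\varphi(z_1)$ satisfies MFCQ. Its corners accumulate at every point of $C\times\{0\}$, and so this set is disjoint from $A$.

## References

1. HENRION, R., *On Constraint Qualifications*, Journal of Optimization Theory and Applications, Vol. 72, No. 1, 1992.
2. LU, S., *Implications of the Constant Rank Constraint Qualification*, Mathematical Programming, Vol. 126, pp. 365–392, 2011.
3. ANDREANI, R., DA ROSA, M., and SECCHIN, L. D., *A New Constant-Rank-Type Condition Related to MFCQ and Local Error Bounds*, Preprint, Optimization Online, 2025 (revised 2026).
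4. BOLTE, J., HOCHART, A., and PAUWELS, E., *Qualification Conditions in Semialgebraic Programming*, SIAM Journal on Optimization, Vol. 28, pp. 1867–1891, 2018.
5. LYTCHAK, A., *A Note on Subsets of Positive Reach*, arXiv:2302.05157, 2023.
6. GOULD, F. J., and TOLLE, J. W., *A Necessary and Sufficient Qualification for Constrained Optimization*, SIAM Journal on Applied Mathematics, Vol. 20, pp. 164–172, 1971.
7. WHITNEY, H., *Analytic Extensions of Differentiable Functions Defined in Closed Sets*, Transactions of the American Mathematical Society, Vol. 36, pp. 63–89, 1934.
8. DANIILIDIS, A., and PANG, C. H. J., *Continuity and Differentiability of Set-Valued Maps Revisited in the Light of Tame Geometry*, Journal of the London Mathematical Society, Vol. 83, pp. 637–658, 2011.
9. BIERSTONE, E., and MILMAN, P. D., *Semianalytic and Subanalytic Sets*, Publications Mathématiques de l'IHÉS, Vol. 67, pp. 5–42, 1988.
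10. SHAPIRO, A., and AL-KHAYYAL, F., *First-Order Conditions for Isolated Locally Optimal Solutions*, Journal of Optimization Theory and Applications, Vol. 77, pp. 189–196, 1993.
11. AUSSEL, D., DANIILIDIS, A., and THIBAULT, L., *Subsmooth Sets: Functional Characterizations and Related Concepts*, Transactions of the American Mathematical Society, Vol. 357, pp. 1275–1301, 2005.
12. RATAJ, J., and ZAJÍČEK, L., *A Characterization of the Local Structure of Two-Dimensional Sets with Positive Reach*, arXiv:2512.17606, 2025.
13. YOMDIN, Y., *On Functions Representable as a Supremum of a Family of Smooth Functions*, SIAM Journal on Mathematical Analysis, Vol. 14, pp. 239–246, 1983.
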